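# Compact General-Sum Markov Games under Setwise Continuity: Finite Models Yield Subgame-Perfect Approximate Equilibria with Memory, but Not Always without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Arslan and Yüksel approximate a Markov game with compact spaces, continuous costs and a setwise continuous kernel by a quantized finite game. They state that equilibria of the finite game, composed with the quantizer, are $\varepsilon$-equilibria for a given initial state. We keep their finite games but give the quantizer a finite memory. Under the same assumptions, every stationary equilibrium of every sufficiently fine discounted finite model then yields a subgame-perfect $\varepsilon$-equilibrium, uniformly over initial states and histories. If the kernel is only weakly continuous and continuous on singletons, we obtain subgame perfection for finite horizons and uniformity in the initial state for discounted costs. Memory cannot be removed: we construct a two-player discounted game with a setwise continuous kernel that, for some $\varepsilon>0$, has no stationary $\varepsilon$-equilibrium at any initial state. The memoryless statement is therefore false. More precisely, a convex, setwise compact family of transition laws guarantees stationary approximate equilibria in this class of games if and only if it is compact in total variation.

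## 1. Introduction

Fink [2] proved that finite discounted stochastic games have stationary equilibria. For uncountable state spaces this can fail even when the transitions have densities [11]. Without densities, stationary $\varepsilon$-equilibria can fail as well [10].

The general positive results on stationary $\varepsilon$-equilibria rest on total variation estimates. Whitt [19] uses uniform total variation approximation of the kernel. Nowak [14], and more generally Jaśkiewicz and Nowak [7, Theorem 2.8], assume a density that is $L_1$-continuous in the actions.

More is known for nonstationary policies. Rieder [15] solves finite-horizon games under setwise continuity in the actions. By truncation this gives discounted $\varepsilon$-equilibria, which need not be $\varepsilon$-equilibria in late subgames. Exact subgame-perfect equilibria exist under total variation continuity in the actions [13, 18]. They also exist in weakly continuous games with public randomization [4] or atomless transitions [5]. These theorems do not say whether an equilibrium computed in a finite model can be played in the original game.

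Saldi, Arslan and Yüksel [17] address that question. Their Theorems 4.2 and 5.2 state that, under setwise continuity, equilibria of a quantized game become $\varepsilon$-equilibria for each fixed initial state as the resolution $\delta$ tends to zero. The proofs use a lemma [17, Lemma 3.3] that requires the continuation costs to converge pointwise to a fixed function. Equilibrium costs can instead oscillate at scale $\delta$, and both theorems are false as stated (Example 3.3 and Corollary 7.2 below). We show that the finite games and their equilibria can nevertheless be kept. Changing only how the finite state is read from the play gives stronger conclusions than those of [17].

**Contributions of the Paper.** In (i)–(iii), the spaces are compact and the costs are continuous.

(i) Under setwise continuity, every stationary equilibrium of a sufficiently fine discounted finite model, run through one finite look-up table, is a subgame-perfect $\varepsilon$-equilibrium (Theorem 5.2). The required resolution does not depend on the initial state, the history, or the equilibrium selected. The players observe quantized states and past actions, and use no correlation device.

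(ii) Setwise continuity can be relaxed to weak continuity together with continuity on singletons, which covers all atomless weakly continuous kernels. The conclusion is then subgame perfection for finite horizons (Theorem 4.1), and an $\varepsilon$-equilibrium at all initial states for discounted costs (Theorem 5.1). The condition on singletons cannot be dropped from Theorem 4.1 (Example 4.2).

(iii) We characterize the convex, setwise compact families of transition laws for which stationary policies always suffice (Theorem 7.1). In particular, $L_1$-continuity in [7, 14] cannot be relaxed to setwise continuity.

(iv) On any Borel state space, finite-memory subgame-perfect $\varepsilon$-equilibria of the discounted game exist if the action spaces are compact, the costs are bounded and continuous in the actions, and the kernel is setwise continuous in the actions (Theorem 6.2). This is an existence result and does not use a quantized model.

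Several ingredients have antecedents. Following the true state with a model state resembles control with a guide [9]. Using the diffuse part of the transitions in place of public randomization is an idea found in [5]. Section 6 combines the recursion on payoff sets of [1, 13] (see also [18]) with the rounding of continuation payoffs in [8]. Section 7 uses a sparse version of the Lipschitz maps without approximate fixed points of Lin and Sternfeld [12]. Its displacement pattern follows [6], and it is embedded in a game through an imitating player, as in [16].

**Notation.** All metrics are denoted by $d$, and finite products carry the maximum metric. We write $|\cdot|$ for the maximum norm on $\mathbb R^N$ and $\|\cdot\|$ for the supremum norm. For a signed measure, $\mu(g)=\int g\,d\mu$ and $\|\mu\|_{TV}=\sup_{\|g\|\le1}|\mu(g)|$. Weak (setwise) convergence means convergence of $\mu(g)$ for all bounded continuous (bounded Borel) $g$. A $\mu$-continuity set is a Borel set whose boundary is $\mu$-null. The image of $\mu$ under $Q$ is $Q_*\mu$.

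## 2. Nonzero-Sum Stochastic Games

A game consists of a Borel state space $\mathsf X$, compact metric action spaces $\mathsf A^1,\dots,\mathsf A^N$ with product $\mathsf A$, a bounded Borel cost $c=(c^1,\dots,c^N)$ on $\mathsf X\times\mathsf A$, and a stochastic kernel $p(\cdot|x,a)$. In the proofs of Sections 4–6 we scale the costs so that $\|c\|\le1$.

A policy of player $i$ is a sequence of stochastic kernels on $\mathsf A^i$ given the history $h_t=(x_0,a_0,\dots,x_t)$. It is Markov if it uses only $(t,x_t)$, and stationary if it uses only $x_t$. Players randomize independently, and functions of actions are extended to mixed actions by integration. The cost vector of a joint policy $\pi$ after $h_t$ is
$$J(\pi,h_t)=\mathbb E^\pi_{h_t}\Big[\sum_{t\le s<T}\beta^{s-t}c(x_s,a_s)\Big].$$
For the finite-horizon cost, $T<\infty$ and $\beta=1$. For the discounted cost, $T=\infty$ and $\beta\in(0,1)$.

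**Definition 2.1.** A joint policy $\pi$ is an *$\varepsilon$-equilibrium at $h_t$* if $J^i(\pi,h_t)\le J^i((\pi^{-i},\tilde\pi^i),h_t)+\varepsilon$ for all $i$ and all policies $\tilde\pi^i$. It is a *subgame-perfect $\varepsilon$-equilibrium* if this holds at every history.

The error is measured in time-$t$ units, so discounting does not relax the condition in late subgames.

For a bounded Borel $g:\mathsf A\to\mathbb R^N$, a mixed action profile $\sigma$ and $w\in\mathbb R^N$, put
$$\operatorname{err}(g,\sigma,w)=\max_i\max\Big\{|g^i(\sigma)-w^i|,\ w^i-\inf_{a^i}g^i(\sigma^{-i},a^i)\Big\}.$$
This is $1$-Lipschitz in $g$. It vanishes exactly when $\sigma$ is an equilibrium of the one-shot game $g$ with cost $w$.

**Lemma 2.2.** *Let $w_t(h_t)\in\mathbb R^N$ be uniformly bounded Borel functions, with $w_T=0$ if $T<\infty$. Define*
$$g_{h_t}(a)=c(x_t,a)+\beta\int w_{t+1}(h_t,a,y)\,p(dy|x_t,a).$$
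*Suppose $\operatorname{err}(g_{h_t},\pi_t(h_t),w_t(h_t))\le e_t$ for all histories, and let $E_t=\sum_{t\le s<T}\beta^{s-t}e_s$. Then $|J(\pi,h_t)-w_t(h_t)|\le E_t$, and $\pi$ is a $2E_t$-equilibrium at $h_t$.*

*Proof.* Under any deviation of player $i$, the conditional expectation of $c^i(x_s,a_s)+\beta w^i_{s+1}-w^i_s$ given $h_s$ is at least $-e_s$. Under $\pi$ it is also at most $e_s$. Multiply by $\beta^{s-t}$ and sum over $s$. ∎

## 3. $\delta$-Approximation and Recursive Quantizers

**Assumption 3.1.**

- (a) The cost $c$ is continuous.
- (b) The kernel is weakly continuous in $(x,a)$, and $(x,a)\mapsto p(\{y\}|x,a)$ is continuous for each $y\in\mathsf X$.
- (c) The state space $\mathsf X$ is compact.

**Assumption 3.2.** Conditions (a) and (c) hold, and the kernel is setwise continuous in $(x,a)$.

Assumption 3.2 is the one used in [17]. It implies Assumption 3.1, and by Lemma 3.6 it forces a common dominating measure. Assumption 3.1 does not. For example, on the two-dimensional torus take $x_{t+1}=F(x_t,a_t)+(\xi_t,0)$, with $F$ continuous and onto and $\xi_t$ independent and uniform.

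We use the finite games of [17]. A *$\delta$-approximation* is specified by finite $\delta$-nets $\mathsf X_\delta$ and $\mathsf A^i_\delta$, Borel nearest-neighbour quantizers onto them, all denoted by $Q$, and a probability measure $\nu_z$ on each state bin $Q^{-1}(z)$. For $z\in\mathsf X_\delta$ and $b\in\mathsf A_\delta=\prod_i\mathsf A_\delta^i$, its data are
$$c_\delta(z,b)=\int c(x,b)\,\nu_z(dx),\qquad p_\delta(\cdot|z,b)=\int Q_*p(\cdot|x,b)\,\nu_z(dx).$$
Write $p_\delta v(z,b)=\sum_{z'}v(z')p_\delta(z'|z,b)$.

A *Markov equilibrium* $\gamma=(\gamma_t)$ of the finite game is understood to be an equilibrium from every time and state. Its costs-to-go $v_t$ then satisfy
$$\operatorname{err}\big(c_\delta(z,Q\,\cdot)+\beta p_\delta v_{t+1}(z,Q\,\cdot),\ \gamma_t(z),\ v_t(z)\big)=0.\tag{3.1}$$
Such equilibria exist by backward induction when $T<\infty$. In the discounted case, stationary ones exist [2]. The policy considered in [17] is $\gamma_t(Qx_t)$, and the next example shows how it can fail.

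**Example 3.3.** Let $T=2$ and $\mathsf X=[0,1]$. Let $r_k$ be the Rademacher function that alternates between $1$ and $-1$ on intervals of length $2^{-k}$. Player 2 has actions $\pm1$ and zero cost. Player 1 pays the action of player 2 and has action space $\{0\}\cup\{4^{-k}:k\ge1\}$. The next state has density $1$ after action $0$, and density $1+r_k$ after action $4^{-k}$. Assumption 3.2 holds because $\int_Dr_k\to0$ for every Borel set $D$.

For $\delta=2^{-n}$, use the dyadic bins of length $\delta$ and the action net $\{0\}\cup\{4^{-k}:k<n\}$. Let player 1 play $0$ and player 2 play $-r_n(z)$. This is an equilibrium of the finite game, since the $r_k$ are orthogonal. In the original game, player 1 gains $1$ by playing $4^{-n}$ at time zero, for every $n$ and every initial state.

**Definition 3.4.** A *table* is a map $\mathsf X_\delta\times\mathsf A_\delta\times\mathsf X_\delta\to\mathsf X_\delta$. A *recursive quantizer* $\Gamma$ is a sequence of tables $\Gamma_t$, which generates
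$$z_0=Qx_0,\qquad z_{t+1}=\Gamma_t(z_t,Qa_t,Qx_{t+1}).$$
Its *distortion* is the supremum of $d(x_t,z_t)$ over all histories. We write $\gamma^\Gamma$ for the joint policy that plays $\gamma_t(z_t)$.

The *memoryless table* $(z,b,y)\mapsto y$ gives the policy of [17].

### 3.1. Some Fundamental Results

Let $v:\mathsf X_\delta\to\mathbb R^N$. A table $\Gamma$ is *$(r',r,\theta)$-faithful for $v$* if, for every $(z,b)$,
$$d(\Gamma(z,b,Qy),y)\le r\quad\text{for all }y\in\mathsf X,\tag{3.2}$$
$$\Big|\int v(\Gamma(z,b,Qy))\,p(dy|x,a)-p_\delta v(z,b)\Big|\le\theta\quad\text{whenever }d((x,a),(z,b))\le r'.\tag{3.3}$$
Faithful tables exist without any regularity of $v$.

**Lemma 3.5.** *Under Assumption 3.1, for all $\theta,r>0$ there is $r'=\varrho(\theta,r)\in(0,r]$ with the following property. For every $\delta$-approximation with $\delta\le r'$ and every $v$ with $\|v\|\le1$, there is an $(r',r,\theta)$-faithful table for $v$.*

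*Proof.* Choose $\alpha>0$ with $8\alpha+\sqrt{3N\alpha}\le\theta$.

Fix $k\in\mathsf X\times\mathsf A$ and let $\mu=p(\cdot|k)$. The set $F=\{y:\mu(\{y\})>\alpha\}$ is finite. Choose an open $\mu$-continuity set $O\supset F$ with $\mu(O\setminus F)\le\alpha$. Each point of the compact set $\mathsf X\setminus O$ is the centre of an open $\mu$-continuity ball of diameter at most $r/2$ and mass at most $2\alpha$. Hence $\mathsf X\setminus O$ has a finite partition into $\mu$-continuity sets $C_j$ with the same two bounds.

There is $\rho_k>0$ such that, if $\delta\le\rho_k$ and $\mu'=p(\cdot|k')$ with $d(k',k)\le2\rho_k$, then $Q(F)\subset O$ and
$$|Q_*\mu'(O)-\mu(O)|+\sum_j|Q_*\mu'(C_j)-\mu(C_j)|+\sum_{y\in F}|\mu'(\{y\})-\mu(\{y\})|\le\alpha.\tag{3.4}$$
Indeed, suppose $k_n\to k$ and the resolutions of quantizers $Q_n$ tend to zero. Testing against Lipschitz functions shows that $(Q_n)_*p(\cdot|k_n)\to\mu$ weakly. The first two terms then tend to zero by the portmanteau theorem, and the third by Assumption 3.1(b).

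By convexity, (3.4) also holds for mixtures $\mu'$ of these measures. For any such $\mu'$, the restriction of $Q_*\mu'$ to $O$ equals $Q_*(\mu'|_F)$ plus a nonnegative measure of mass $Q_*\mu'(O)-\mu'(F)\le2\alpha$. It is therefore within $3\alpha$ of $Q_*(\mu|_F)$ in total variation.

Cover $\mathsf X\times\mathsf A$ by finitely many balls with centres $k$ and radii $\rho_k$. Let $r'$ be the minimum of these radii and $r/2$. Given $(z,b)$, use the sets attached to a ball containing it. Let $q=p_\delta(\cdot|z,b)$ and $q'=Q_*p(\cdot|x,a)$, where $d((x,a),(z,b))\le r'$. Both have the form $Q_*\mu'$ above, so
$$\|(q-q')|_O\|_{TV}\le6\alpha,\qquad\sum_j|q(C_j)-q'(C_j)|\le2\alpha,\qquad q(C_j)\le3\alpha.\tag{3.5}$$

For each $C_j$ that meets $\mathsf X_\delta$, draw $\xi_j\in C_j\cap\mathsf X_\delta$ independently with law $q(\cdot|C_j)$, or arbitrarily if $q(C_j)=0$. Let $S:\mathsf X_\delta\to\mathsf X_\delta$ be the identity on $O$ and equal to $\xi_j$ on $C_j$. Each coordinate of $q(v\circ S)-q(v)$ has mean zero and variance at most $\sum_jq(C_j)^2\le3\alpha$. So some realization satisfies
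$$|q(v\circ S)-q(v)|\le\sqrt{3N\alpha}.$$
Set $\Gamma(z,b,\cdot)=S$ for this realization, which does not depend on $(x,a)$.

Since $v\circ S$ is constant on each $C_j$, (3.5) gives $|(q'-q)(v\circ S)|\le8\alpha$. This proves (3.3). Finally, $d(SQy,y)\le r/2+\delta\le r$. ∎

The next fact is classical.

**Lemma 3.6.** *Let $k\mapsto\mu_k$ be a setwise continuous map from a compact metric space to the probability measures on $\mathsf X$. There is a countable convex combination $\lambda$ of the $\mu_k$ such that $\sup_k\mu_k(D)\to0$ as $\lambda(D)\to0$.*

*Proof.* Take $\lambda=\sum_n2^{-n}\mu_{k_n}$ with $\{k_n\}$ dense. If the claim fails, there are sets with $\lambda(D_n)\le2^{-n}$ and $\inf_n\sup_k\mu_k(D_n)>0$. The sets $E_n=\bigcup_{m\ge n}D_m$ decrease to a $\lambda$-null set, which by continuity is null for every $\mu_k$. Dini's theorem gives $\sup_k\mu_k(E_n)\to0$, a contradiction. ∎

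In Lemma 3.5 the distortion grows from $r'$ to $r$ in one step. Infinite-horizon subgame perfection calls for a radius that reproduces itself, and setwise continuity provides one.

**Lemma 3.7.** *Under Assumption 3.2, for every $\theta>0$ there is $\delta_0>0$ with the following property. For every $\delta$-approximation with $\delta\le\delta_0$ and every $v$ with $\|v\|\le1$, there are $r\in[\delta,\theta]$ and an $(r,r,\theta)$-faithful table for $v$.*

*Proof.* By Lemma 3.6, choose $\lambda$ and $\kappa>0$ such that $\lambda(D)\le\kappa$ implies $p(D|x,a)\le\theta/6$ for all $(x,a)$. Partition $[-1,1]^N$ into $M=\lceil6/\theta\rceil^N$ cubes of side at most $\theta/3$. Define
$$m=\lceil M/\kappa\rceil,\qquad r_0=\theta,\qquad r_{j+1}=\tfrac13\varrho(\theta/3,r_j),\qquad\delta_0=r_m.$$

Given the approximation and $v$, colour each $z\in\mathsf X_\delta$ by the cube containing $v(z)$. Let $U_j(y)$ be the set of colours of net points within distance $r_j$ of $y$. These sets decrease in $j$, so each $y$ belongs to at most $M$ of the Borel sets $D_j=\{y:U_j(y)\ne U_{j+1}(y)\}$. Hence $\lambda(D_j)\le\kappa$ for some $j<m$.

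Fix this $j$ and put $r=3r_{j+1}$, so that $\delta\le r_{j+1}\le r\le\theta$. Lemma 3.5 gives an $(r,r_j,\theta/3)$-faithful table $\Gamma'$. Let $\Gamma(z,b,y')$ be a net point within $2r_{j+1}$ of $y'$ that has the colour of $\Gamma'(z,b,y')$. If there is none, let $\Gamma(z,b,y')=y'$. Then (3.2) holds, because $2r_{j+1}+\delta\le r$.

If $y\notin D_j$, the colour of $\Gamma'(z,b,Qy)$ lies in $U_j(y)=U_{j+1}(y)$. It therefore occurs within $2r_{j+1}$ of $Qy$, and the two tables give values of $v$ within $\theta/3$ of each other. On $D_j$ the values differ by at most $2$. The error in (3.3) is thus at most $\theta/3+\theta/3+2\theta/6=\theta$. ∎

## 4. Finite-Horizon Cost

**Theorem 4.1.** *Let Assumption 3.1 hold and let $T<\infty$. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. For every $\delta$-approximation with $\delta\le\delta_0$ and every Markov equilibrium $\gamma$ of it, there is a recursive quantizer $\Gamma$ of distortion at most $\varepsilon$ such that $\gamma^\Gamma$ is a subgame-perfect $\varepsilon$-equilibrium. Moreover, $|J(\gamma^\Gamma,h_t)-v_t(z_t)|\le\varepsilon$ at every history.*

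*Proof.* Let $\omega$ be the modulus of continuity of $c$. Put $L=T$, so that $\|v_t\|\le L$, and let $\theta=\varepsilon/(2T(L+1))$. Choose $r_T\in(0,\varepsilon]$ with $\omega(2r_T)\le\theta$. Define $r_t=\varrho(\theta,r_{t+1})$ backwards, and set $\delta_0=r_0$.

Let $\Gamma_t$ be $(r_t,r_{t+1},\theta)$-faithful for $v_{t+1}/L$. By (3.2), $d(x_t,z_t)\le r_t$ at every history. Also $d(a,Qa)\le\delta\le r_t$ for every $a\in\mathsf A$. Take $w_t(h_t)=v_t(z_t)$ in Lemma 2.2. By (3.3),
$$\big|g_{h_t}(a)-c_\delta(z_t,Qa)-\beta p_\delta v_{t+1}(z_t,Qa)\big|\le\omega(2r_t)+L\theta\quad\text{for all }a\in\mathsf A.\tag{4.1}$$
In view of (3.1), Lemma 2.2 applies with $e_t=(L+1)\theta$. Thus $E_t\le\varepsilon/2$. ∎

Weak continuity alone is not enough, whatever memory is allowed.

**Example 4.2.** Let $T=2$ and $\mathsf X=[0,1]\cup[2,4]\cup\{5\}$, with two players who have actions $\{0,1\}$. State $5$ is absorbing and costless. From $x\in[0,1]$, the profile $(1,1)$ leads to $2+2x$ at no cost. Every other profile leads to $5$ at cost $-3/2$ each. On $[2,4]$ the next state is $5$, and the costs are $(-3,-1)$ at $(0,0)$, $(-1,-3)$ at $(1,1)$, and zero otherwise.

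Use bins of length $1/n$ with uniform weights. The finite game has an equilibrium that plays $(0,0)$ and $(1,1)$ on alternate bins of $[2,4]$. It plays $(1,1)$ on $[0,1]$ at time zero, with expected cost $(-2,-2)$.

In the original game the next state is deterministic. An $\varepsilon$-equilibrium that starts with $(1,1)$ must continue with an $\varepsilon$-equilibrium of the matrix game. The exact equilibrium costs of that game are $(-3,-1)$, $(-1,-3)$ and $(-3/4,-3/4)$. For small $\varepsilon$, some player therefore gains more than $1/4$ by choosing $0$ at time zero, a contradiction.

## 5. Discounted Cost

Let $L=1/(1-\beta)$. The cost $v$ of a stationary equilibrium $\gamma$ of the finite game satisfies $\|v\|\le L$. We begin with the weaker assumption.

**Theorem 5.1.** *Let Assumption 3.1 hold. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. For every $\delta$-approximation with $\delta\le\delta_0$ and every stationary equilibrium $\gamma$ of it, there is a recursive quantizer $\Gamma$ of distortion at most $\varepsilon$ such that $\gamma^\Gamma$ is an $\varepsilon$-equilibrium at every initial state $x$. Moreover, $|J(\gamma^\Gamma,x)-v(Qx)|\le\varepsilon$.*

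*Proof.* Choose an integer $H$ with $2L^2\beta^H\le\varepsilon/4$, and $\theta>0$ with $L(L+1)\theta\le\varepsilon/4$. Construct $r_H,\dots,r_0=\delta_0$ and the tables $\Gamma_t$, $t<H$, as in Theorem 4.1, each faithful for $v/L$. Use the memoryless table for $t\ge H$. Lemma 2.2 applies with $e_t=(L+1)\theta$ for $t<H$, by (4.1), and with $e_t=2L$ afterwards. Hence $E_0\le\varepsilon/2$. ∎

We now come to the main result.

**Theorem 5.2.** *Let Assumption 3.2 hold. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. For every $\delta$-approximation with $\delta\le\delta_0$ and every stationary equilibrium $\gamma$ of it, there is a single table $\Gamma$ such that the finite automaton*
$$z_0=Qx_0,\qquad a_t\sim\gamma(z_t),\qquad z_{t+1}=\Gamma(z_t,Qa_t,Qx_{t+1})$$
*is a subgame-perfect $\varepsilon$-equilibrium of the original game. At every history,*
$$d(x_t,z_t)\le\varepsilon\qquad\text{and}\qquad|J(\gamma^\Gamma,h_t)-v(z_t)|\le\varepsilon.$$

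*Proof.* Choose $\theta\in(0,\varepsilon]$ with $\omega(2\theta)+L\theta\le\varepsilon/(2L)$, and take $\delta_0$ from Lemma 3.7. That lemma gives $r\in[\delta,\theta]$ and an $(r,r,\theta)$-faithful table $\Gamma$ for $v/L$.

By (3.2), $d(x_t,z_t)\le r$ at every history, including those that follow deviations. Thus (4.1) holds for all $t$, with $r_t=r$ and $v_{t+1}=v$. Lemma 2.2 applies with $w_t=v(z_t)$ and $e_t=\varepsilon/(2L)$, and gives $E_t=\varepsilon/2$ for all $t$. ∎

## 6. Extension to Non-Compact State Spaces

On a general state space we quantize continuation costs instead of states. No local compactness, dominating measure, or continuity in the state is needed.

**Assumption 6.1.** For each $x$, the cost $c(x,a)$ is continuous in $a$ and the kernel $p(\cdot|x,a)$ is setwise continuous in $a$. Also $\|c\|\le1$.

**Theorem 6.2.** *Under Assumption 6.1, for every $\varepsilon>0$ the discounted game has a subgame-perfect $\varepsilon$-equilibrium of the form*
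$$a_t\sim\sigma(x_t,w_t),\qquad w_{t+1}=\Psi(x_t,w_t,x_{t+1}).$$
*Here $\sigma$, $\Psi$ and $w_0=w_0(x_0)$ are Borel, and $w_t$ lies in a set of $\lceil6/((1-\beta)^2\varepsilon)\rceil^N$ elements.*

*Proof.* Let $\eta=\varepsilon/(6L)$. Let $G$ be an ordered $\eta$-net of $[-L,L]^N$ with $\lceil L/\eta\rceil^N$ points. For Borel $f:\mathsf X\to G$ put
$$g_{x,f}(a)=c(x,a)+\beta\int f(y)\,p(dy|x,a).$$
This is continuous in $a$ and takes values in $[-L,L]^N$. The quantity $\operatorname{err}(g_{x,f},\sigma,w)$ is Borel in $x$ and weakly continuous in $\sigma$. Replacing $f$ by $f'$ changes it by at most
$$2L\sup_ap(\{f\ne f'\}|x,a).\tag{6.1}$$

A *menu* is a Borel map $U$ from $\mathsf X$ to the nonempty subsets of $G$. Let $\mathcal TU(x)$ be the set of $w\in G$ such that $\operatorname{err}(g_{x,f},\sigma,w)<2\eta$ for some $\sigma$ and some Borel selection $f$ of $U$. The operator $\mathcal T$ is monotone. The set $\mathcal TU(x)$ is nonempty, because continuous games on compact metric action spaces have mixed equilibria [3].

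To see that $\mathcal TU$ is Borel, fix a countable dense set $\Sigma$ of mixed profiles and a countable algebra generating the Borel sets of $\mathsf X$. Take each $G$-valued function measurable for this algebra, and replace its value by $\min U(y)$ wherever the value lies outside $U(y)$. This produces a countable family $\mathcal F(U)$ of selections. For fixed $x$, apply Lemma 3.6 to $a\mapsto p(\cdot|x,a)$. It shows that every selection of $U$ is approximated by members of $\mathcal F(U)$ in the sense of (6.1). The definition of $\mathcal TU(x)$ is therefore unchanged if $(\sigma,f)$ is restricted to $\Sigma\times\mathcal F(U)$. Hence $\mathcal TU$ is a menu.

Let $U_0\equiv G$ and $U_{k+1}=\mathcal TU_k$. These menus decrease to a menu $U$. Since $G$ is finite, the sets $D_k=\{U_k\ne U\}$ decrease to the empty set.

Fix $x$ and $w\in U(x)$. By Dini's theorem, $2L\sup_ap(D_k|x,a)<\eta$ for some $k$. Take a pair $(\sigma,f)$ witnessing $w\in\mathcal TU_k(x)$, and replace $f$ by $\min U$ on $D_k$. This gives a selection of $U$ with error below $3\eta$. By approximation, some pair in $\Sigma\times\mathcal F(U)$ has the same property. Let $(\sigma(x,w),\Psi(x,w,\cdot))$ be the first such pair in a fixed enumeration. This choice is Borel.

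Start from $w_0=\min U(x_0)$. Then $w_t\in U(x_t)$ at every history, and Lemma 2.2 applies with $e_t=3\eta$. ∎

## 7. Stationary Policies and Total Variation Compactness

Fix $\beta\in(0,1)$ and a compact metric space $\mathsf X$. Let $\mathcal K$ be a nonempty convex set of probability measures on $\mathsf X$ that is compact in the setwise topology. A *$\mathcal K$-game* is a $\beta$-discounted game that satisfies Assumption 3.2 and has all its transition laws in $\mathcal K$.

**Theorem 7.1.** *The following are equivalent.*

1. *$\mathcal K$ is compact in total variation.*
2. *In every $\mathcal K$-game, for every $\varepsilon>0$ and all sufficiently small $\delta$, every stationary equilibrium $\gamma$ of a $\delta$-approximation gives an $\varepsilon$-equilibrium $\gamma\circ Q$ at all initial states.*
3. *In every two-player $\mathcal K$-game whose transitions do not depend on the action of player 2, for every $\varepsilon>0$, some stationary joint policy is an $\varepsilon$-equilibrium at some initial state.*

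For $\vartheta\in(0,1)$, the densities on $[0,1]$ with values in $[1-\vartheta,1+\vartheta]$ form a convex, weakly compact subset of $L_1$. It is not norm compact, since it contains all the functions $1+\vartheta r_k$. We obtain the following.

**Corollary 7.2.** *For all $\beta,\vartheta\in(0,1)$ there are $\varepsilon>0$ and a two-player game on $[0,1]$ that satisfies Assumption 3.2, has transition densities in $[1-\vartheta,1+\vartheta]$, and has no stationary $\varepsilon$-equilibrium at any initial state.*

The construction starts from a map on sequences with no approximate fixed point. Player 1 is rewarded for identifying the four largest coefficients of her continuation payoff and for announcing their image under this map. Player 2 copies the announcement, which feeds it back into the continuation payoff.

### 7.1. Auxiliary Results

Let $c_0$ be the space of real sequences $(z_n)_{n\ge1}$ tending to zero, with unit vectors $\mathbf e_n$. Write $\langle z,w\rangle=\sum_nz_nw_n$. Put $\zeta(s)=\sum_n(1-|s-n|)^+\mathbf e_n$ for $s\ge1$, and $\zeta(s)=\mathbf e_1$ for $s<1$. The set
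$$\mathsf F=\{t\zeta(s):t\ge0,\ s\ge1\}$$
consists of the nonnegative sequences supported on two consecutive indices. Define
$$(Rz)_n=\Big(z_n^+-\sup_{|m-n|\ge2}z_m^+\Big)^+.$$
Then $R$ maps $c_0$ into $\mathsf F$, fixes every point of $\mathsf F$, and is $2$-Lipschitz for $\|\cdot\|$.

**Lemma 7.3.** *There are $\eta>0$ and a Lipschitz map $f:\mathsf F\to\mathsf F$ with $\|f(u)\|_1\le1$ such that:*

- *(a) $\|z-f(Rz)\|\ge\eta$ for all $z\in c_0$;*
- *(b) if $m\ge2$ and $f(u)_m>0$, then $\|u\|_1\ge1/4$, and $|m-n|\le2$ whenever $u_n>0$.*

*Proof.* Differences of elements of $\mathsf F$ have at most four nonzero entries, so $\|\cdot\|$ and $\|\cdot\|_1$ give equivalent metrics on $\mathsf F$. With $\chi(s)=\min(s-1,1)$, set
$$f(t\zeta(s))=\begin{cases}(1-4t\chi(s))\,\mathbf e_1,&0\le t\le1/4,\\ (1-(2-4t)\chi(s))\,\zeta(s-1),&1/4\le t\le1/2,\\ \zeta\big(s+\min(8t-5,1)\big),&t\ge1/2.\end{cases}$$
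The formulas agree at $t=1/4$, because either $\chi(s)=1$ or $\zeta(s-1)=\mathbf e_1$. They also agree at $t=1/2$. Property (b) holds because the last two formulas change $s$ by at most one.

On each quadrant spanned by $\mathbf e_n$ and $\mathbf e_{n+1}$, the map is Lipschitz with a constant independent of $n$. Indeed, $t\chi(s)=\|u\|_1-u_1$ for $u=t\zeta(s)$, and $(t,s)$ is uniformly Lipschitz in $u$ where $t\ge1/4$. For arbitrary $u,u'\in\mathsf F$, the coordinatewise minimum $u\wedge u'$ shares a quadrant with each of them, and
$$\|u-u\wedge u'\|_1+\|u'-u\wedge u'\|_1=\|u-u'\|_1.$$
So $f$ is Lipschitz on $\mathsf F$.

Suppose $u=t\zeta(s)$ is a fixed point. Then $t>0$, since $f(0)=\mathbf e_1$. In the first two cases, comparing directions forces $s=1$, so $f(u)=\mathbf e_1$ and $t=1$, which is out of range. In the third case $t=1$, so $\zeta(s)=\zeta(s+1)$. Hence there is no fixed point.

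The displacement $\|u-f(u)\|_1$ is continuous in $(t,s)$, has period one in $s$ for $s\ge2$, and is at least $1$ for $t\ge2$. By compactness of $[0,2]\times[1,3]$, there is $\eta>0$ with $\|u-f(u)\|\ge2\eta$ on $\mathsf F$. Finally,
$$2\eta\le\|Rz-f(Rz)\|=\|Rz-Rf(Rz)\|\le2\|z-f(Rz)\|.\qquad∎$$

For $B>0$, let $W$ be the set of sequences with entries in $[0,B]$, at most four of them nonzero. Put $\ell_z(w)=\langle w,w\rangle-2\langle z,w\rangle$.

**Lemma 7.4.** *Let $z\in c_0$ with $\|z\|\le B$, and let $\tau\ge0$. If $w\in W$ satisfies $\ell_z(w)\le\inf_W\ell_z+\tau^2$, then $\|Rw-Rz\|\le4\tau$, and $w_n|z_n-w_n|\le2B\tau$ for all $n$.*

*Proof.* If $w_n>0$, replacing $w_n$ by $z_n^+$ lowers $\ell_z$ by at least $(w_n-z_n^+)^2$. So $|w_n-z_n^+|\le\tau$. The second claim follows by considering $z_n\ge0$ and $z_n<0$ separately.

Let $w_*$ be the fourth largest entry of $w$, and suppose $w_n=0$. If $w_*=0$, inserting the entry $z_n^+$ shows that $z_n^+\le\tau$. If $w_*=w_m>0$, deleting $w_m$ and inserting $z_n^+$ lowers $\ell_z$ by at least $(z_n^+)^2-(z_m^+)^2$. In both cases $z_n^+\le w_*+2\tau$.

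Let $z'$ equal $w$ on the support of $w$ and $\min(z_n^+,w_*)$ elsewhere. Then $\|z'-z^+\|\le2\tau$. If $w_*=0$, then $z'=w$. Otherwise every index is at distance at least two from one of the four support points, so the added entries do not affect $R$. Thus $Rz'=Rw$, and the first claim follows. ∎

On $\mathcal K$ the setwise topology coincides with the coarser Hausdorff weak topology, so it is metrizable.

**Lemma 7.5.** *Suppose $\mathcal K$ is not compact in total variation. There are $\mu,\mu_n\in\mathcal K$, a constant $C_0\ge1$ and continuous functions $\varphi_n$ with $\|\varphi_n\|\le C_0$, such that $g_n=\mu_n-\mu$ tends to zero setwise and*
$$|g_n(\varphi_m)-\mathbf 1_{\{m=n\}}|\le\eta/2\quad\text{for all }m,n.$$

*Proof.* There is a sequence $\mu_n\to\mu$ setwise in $\mathcal K$ with $\|g_n\|_{TV}\ge\alpha>0$. Let $E$ be a finite-dimensional space of signed measures, and let $D=\liminf_n\operatorname{dist}(g_n,E)$. Along a subsequence realizing $D$, nearest points in $E$ converge to some $g$. Lower semicontinuity of the norm under setwise convergence gives $\|g\|_{TV}\le D$. Hence $\alpha\le2D$.

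By the Hahn–Banach and Riesz theorems, $\operatorname{dist}(g_n,E)$ is the supremum of $g_n(\varphi)$ over continuous $\varphi$ with $\|\varphi\|\le1$ that are annihilated by $E$.

Now select a subsequence inductively and relabel it. Choose the next $g_n$ so far out that $|g_n(\varphi_m)|\le\eta/2$ for $m<n$, and so that its distance from the span of $g_1,\dots,g_{n-1}$ exceeds $\alpha/3$. Then choose $\varphi_n$ annihilated by that span, with $g_n(\varphi_n)=1$ and $\|\varphi_n\|\le C_0:=3/\alpha$. ∎

### 7.2. Proof of Theorem 7.1

Assume (1). The setwise and total variation topologies then agree on $\mathcal K$, so $p$ is uniformly continuous in total variation. For small $\delta$, the memoryless table is $(\delta,\delta,\theta)$-faithful for every $v$ with $\|v\|\le1$. The proof of Theorem 5.2 gives (2). This direction is essentially the classical estimate of [19]. Statement (2) implies (3) by Fink's theorem.

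It remains to assume that (1) fails and to construct a game violating (3).

**Step 1: the game.** Take the objects of Lemmas 7.3 and 7.5. Take $\lambda$ from Lemma 3.6 for the family $\mathcal K$. Then $\lambda\in\mathcal K$, because $\mathcal K$ is closed and convex. Let $B=2(C_0+1)/(1-\beta)$.

For $w\in W$ and $u=Rw$, define
$$h(w)=f(u)_1,\qquad M_{mn}(w)=\frac{f(u)_m\,u_n}{\langle w,u\rangle}\quad(m\ge2,\ n\ge1),$$
with $M(w)=0$ if $u=0$. We have $u\le w$. If $M(w)\ne0$, Lemma 7.3(b) gives $\langle w,u\rangle\ge\langle u,u\rangle\ge1/32$. Therefore
$$M_{mn}\ge0,\qquad\sum_mM_{mn}\le32w_n,\qquad M_{mn}=0\ \text{ if }|m-n|>2.\tag{7.1}$$

Call the tuples $(b,w,\langle w,w\rangle,h(w),M(w))$, with $|b|\le C_0$ and $w\in W$, *regular actions*. Let $\mathsf A^1$ be their closure in a countable product of compact intervals. It is compact and metrizable. Each of its elements $a^1=(b,w,q,h,M)$ still satisfies $w\in W$ and (7.1). Player 2 chooses $b'\in\mathsf A^2=[-C_0,C_0]$.

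Fix $0<\kappa\le\min\{1/(32C_0^2),\,1/(4B^2+1)\}$, to be taken small below. Define the continuous functions
$$\psi_n(x,a^1)=\sum_{m\ge2}M_{mn}\varphi_m(x),\qquad k_n(x,a^1)=w_n+\kappa b\,\psi_n(x,a^1).$$
By (7.1), $0\le k_n\le2w_n$. Since $B\ge4$, we have $\kappa\sum_nk_n\le8B\kappa\le1/2$. The game is
$$p(\cdot|x,a)=\tfrac12(\lambda+\mu)+\kappa\sum_nk_n(x,a^1)\,g_n,$$
$$c^1(x,a)=-b'+\tfrac{\beta\kappa}2\big[q+\kappa(b^2-2bh\varphi_1(x))\big],\qquad c^2(x,a)=(b'-b)^2.$$

Each transition law is a convex combination of $\lambda$, $\mu$ and at most four $\mu_n$. It lies in $\mathcal K$ and is at least $\lambda/2$. For every Borel set $D$ the series $\sum_nk_ng_n(D)$ converges uniformly, because $g_n(D)\to0$ and $\sum_nk_n\le8B$. So $p$ is setwise continuous. The costs are continuous, and $\|c^1\|\le C_0+1$. This is a $\mathcal K$-game of the type in (3).

Suppose a stationary joint policy $\pi$ is a $\kappa^3$-equilibrium at some initial state. Below, $C$ denotes constants that do not depend on $\kappa$, $\pi$ or that state.

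**Step 2: the one-shot problem of player 1.** Let $V=J^1(\pi,\cdot)$ and $z_n=-g_n(V)$. Then $z\in c_0$ and $\|z\|\le2\|V\|\le B$. Let $Y(x)$ be the mean action of player 2 at $x$. If player 1 plays $a^1$ at $x$ and then follows $\pi$, her cost is
$$-Y(x)+\tfrac\beta2(\lambda+\mu)(V)+\tfrac{\beta\kappa}2\Lambda(x,a^1),\tag{7.2}$$
where
$$\Lambda=q-2\langle z,w\rangle+\kappa(b^2-2b\Theta),\qquad\Theta=h\varphi_1(x)+\sum_n\psi_n(x,a^1)z_n.$$
Both $\Lambda$ and $\Theta$ are continuous and bounded by $C$. Averaging (7.2) over $\pi^1(\cdot|x)$ gives $V(x)$. Since $g_n$ annihilates constants,
$$|z_n-g_n(Y)|\le C\kappa\quad\text{for all }n.\tag{7.3}$$

Put $\Phi=\sum_mf(Rz)_m\varphi_m$. Then $\|\Phi\|\le C_0$, and Lemma 7.5 gives
$$|g_n(\Phi)-f(Rz)_n|\le\eta/2\quad\text{for all }n.\tag{7.4}$$

**Step 3: nearly optimal actions announce $\Phi(x)$.** Let $\Delta(x,a^1)=\Lambda(x,a^1)-\min\Lambda(x,\cdot)$. We claim that
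$$(b-\Phi(x))^2\le C\big(\kappa+\Delta(x,a^1)/\kappa\big).\tag{7.5}$$
By continuity it suffices to treat regular actions. For these, $|\Lambda-\ell_z(w)|\le C\kappa$, so Lemma 7.4 applies with $\tau^2=\Delta+C\kappa$. With $u=Rw$,
$$\Theta=f(u)_1\varphi_1(x)+\frac{\langle z,u\rangle}{\langle w,u\rangle}\sum_{m\ge2}f(u)_m\varphi_m(x),$$
where the second term is absent if $f(u)_m=0$ for all $m\ge2$. When it is present, the ratio differs from one by at most $32\sum_nu_n|z_n-w_n|\le C\tau$. Also $\|f(u)-f(Rz)\|_1\le C\tau$. Hence $|\Theta-\Phi(x)|\le C\tau$.

Changing only $b$, to $\Phi(x)$, shows that
$$\Delta\ge\kappa\big[(b-\Theta)^2-(\Phi(x)-\Theta)^2\big].$$
Thus $(b-\Phi(x))^2\le2\Delta/\kappa+C\tau^2$, which proves (7.5).

**Step 4: the contradiction.** The law of $x_1$ is at least $\lambda/2$. Let player 1 deviate at time one only, to a Borel minimizer of $\Lambda(x_1,\cdot)$. By (7.2),
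$$\frac{\beta^2\kappa}4\iint\Delta(x,a^1)\,\pi^1(da^1|x)\,\lambda(dx)\le\kappa^3.$$
Let $\bar b(x)$ be the mean of $b$ under $\pi^1(\cdot|x)$. By (7.5) and Jensen's inequality, $\int(\bar b-\Phi)^2d\lambda\le C\kappa$.

Next let player 2 deviate at time one only, to $\bar b(x_1)$. This affects no other stage and lowers his conditional stage cost by at least $(Y(x_1)-\bar b(x_1))^2$. So $\int(Y-\bar b)^2d\lambda\le2\kappa^3/\beta$. Together, these bounds give
$$\int(Y-\Phi)^2\,d\lambda\le C\kappa.$$

The set $D=\{|Y-\Phi|>\kappa^{1/4}\}$ therefore has $\lambda(D)\le C\sqrt\kappa$. By Lemma 3.6,
$$\sup_n|g_n(Y-\Phi)|\le2\kappa^{1/4}+4C_0\sup_{\nu\in\mathcal K}\nu(D)\longrightarrow0\quad\text{as }\kappa\to0,$$
uniformly in $\pi$ and the initial state. With (7.3) and (7.4), this yields $\|z-f(Rz)\|<\eta$ for small $\kappa$, contrary to Lemma 7.3(a). For such $\kappa$ the game has no stationary $\kappa^3$-equilibrium at any initial state. ∎

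## 8. Conclusion

For discounted games with compact spaces, continuous costs and a setwise continuous kernel, every stationary equilibrium of a sufficiently fine quantized game can be played as a subgame-perfect $\varepsilon$-equilibrium, provided the quantizer has a finite memory. Without memory, approximate equilibria need not exist at even one initial state. Under the weaker Assumption 3.1 we proved subgame perfection only for finite horizons, and we leave open whether Theorem 5.2 extends to that setting.
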